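\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ques}[thm]{Question}
\newtheorem{step}{Step}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\pol}[1]{\langle #1\rangle}
\newcommand{\sP}{\#\mathrm P}
\DeclareMathOperator{\cro}{cr}
\DeclareMathOperator{\fold}{fold}

\begin{document}

\title[Moments of Polynomials in $q$-Semicircular Elements]
{Computing Moments of Polynomials in Two $q$-Semicircular Elements
is \#P-Hard for Rational $q$ with $0<|q|<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
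Mizuta showed that the $M$th moment of a polynomial in free semicircular
elements can be computed in time polynomial in $M$ and in the size of the
polynomial. We ask whether this survives the $q$-deformation of Bo\.zejko and
Speicher. For a fixed number $n$ of variables and a fixed rational
$q\in[-1,1]$ we prove a dichotomy. Exact computation takes polynomial time if
$n=1$ or $q\in\{-1,0,1\}$, and is \#P-hard otherwise, even for self-adjoint
polynomials. In the hard cases the problem remains $\sP_1$-hard in some bounded
degree, and it is undecidable whether a polynomial is orthogonal to all powers
of another, when neither is required to be self-adjoint. The proof realizes
Turing machines exactly in moments, by cancellations in the $q$-Wick formula.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{introduction}

\noindent Wick's formula expresses a mixed moment of independent standard
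Gaussian variables as a number of pairings. For free semicircular elements only
the non-crossing pairings are counted. Both are cases of the formula
\begin{equation}\label{wick}
 \tau_q(X_{j_1}\cdots X_{j_m})
 =\sum_{\pi}q^{\cro(\pi)}\prod_{\{a,b\}\in\pi}\delta_{j_a,j_b},
 \qquad -1\le q\le1,
\end{equation}
where $\pi$ runs over the pairings of $\{1,\dots,m\}$ and $\cro(\pi)$ is the
number of crossings. The functional $\tau_q$ on $\C\pol{X_1,\dots,X_n}$ is the
joint distribution of the \emph{$q$-semicircular}, or \emph{$q$-Gaussian},
elements of Bo\.zejko and Speicher \cite{BS}.

The power $p^M$ of a polynomial can have exponentially many monomials.
Nevertheless Mizuta \cite{Mi} computes $\tau_0(p^M)$ in
$O((\deg p)^4m_p^3nM^3)$ arithmetic operations, where $m_p$ is the number of
monomials of $p$. There are reasons to hope for a similar algorithm at every
$q$. For fixed $n$ the endpoints $q=\pm1$ are easy, and so is the case of one
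variable. Moreover, for small $|q|$ the $q$-semicircular elements generate the
same $C^*$-algebra and von Neumann algebra as the free ones \cite{GS}.

\begin{ques}\label{q1}
Fix $n$ and $q$. Can $\tau_q(p^M)$ be computed in time polynomial in $M$ and
in the size of $p$? Can this be done at least for bounded degree, or for
fixed $p$?
\end{ques}

The purpose of the algorithm in \cite{Mi} is to identify a distribution by
comparing moments one after another. This suggests a second question.

\begin{ques}\label{q2}
Can one decide identities which involve all powers of $p$ at once?
\end{ques}

Our conventions are as follows. Input polynomials have coefficients in $\Q(i)$,
written in binary, and their monomials are written letter by letter. The order
$M$ is written in unary. Moments are to be computed exactly, and hardness refers
to polynomial-time Turing reductions. The class $\sP$ consists of the functions
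which count the accepting runs of a nondeterministic polynomial-time machine,
and $\sP_1$ is the corresponding class for unary inputs \cite{V1,V2}.

\begin{thm}\label{dichotomy}
Fix $n\ge1$ and a rational $q\in[-1,1]$. The map $(p,M)\mapsto\tau_q(p^M)$ is
computable in polynomial time if $n=1$ or $q\in\{-1,0,1\}$. In every other case
it is $\sP$-hard, even for self-adjoint $p$.
\end{thm}

The difficulty persists when the degree is bounded.

\begin{thm}\label{bounded}
Let $q$ be rational with $0<|q|<1$. There is
$h_t\in\Q(i)[t]\pol{X_1,X_2}$, self-adjoint for real $t$, with the following
properties.
\begin{enumerate}
\item Computing $\tau_q(h_t^M)$ from unary integers $t$ and $M$ is
$\sP_1$-hard.
\item For every sufficiently large prime $\ell\equiv5\pmod8$ there is an
integer $t_0$ such that, for all $f\in\sP_1$, computing $f$ modulo $\ell$
reduces to computing the moments of the single polynomial $h_{t_0}$.
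\end{enumerate}
\end{thm}

Question \ref{q2} also has a negative answer.

\begin{thm}\label{undecidable}
Let $q$ be rational with $0<|q|<1$. The following problems about
$\Q(i)\pol{X_1,X_2}$ are undecidable.
\begin{enumerate}
\item Given $p$ and $r$, not necessarily self-adjoint, is $\tau_q(rp^M)=0$ for
all $M\ge0$?
\item Given a self-adjoint $h$ and a prime $\ell$, does $\ell^2$ divide the
numerator of $\tau_q(h^M)$ for all $M\ge1$?
\end{enumerate}
\end{thm}

We make no claim about approximate computation, and we do not settle whether
equality in distribution of two self-adjoint polynomials is decidable.

Section \ref{related} describes earlier work and the ideas we borrow from it.
Section \ref{preliminaries} collects facts on the $q$-Wick formula and on Turing
machines. Section \ref{reduction} gives the reduction from which the hardness
and undecidability statements follow.

\section{Related Work}\label{related}

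\noindent We first review what is known about computing such moments, and then
indicate the sources of our method.

\subsection{Computation of Moments}

At $q=0$ the series $\sum_w\tau_0(w)w$ is algebraic. Sch\"utzenberger's theorem
on Hadamard products \cite{Sc} then yields the algebraicity of Cauchy transforms
\cite{SS} and the algorithm of \cite{Mi}. Moments of matrix-valued semicircular
elements are computed in polynomial time in \cite{WLZ}. The general problem of
describing distributions of polynomials in $q$-semicircular elements is
discussed in \cite{Sp}.

Known hardness results for Wick sums need an unbounded number of variables. At
$q=1$ the permanent is a mixed moment of linear forms. It is $\sP$-hard
\cite{V1}, but computable in polynomial time for matrices of bounded rank
\cite{Ba}, which correspond to a bounded number of variables. Hung and Kuo
\cite{HK} prove hardness of the $q$-permanent at roots of unity of odd prime
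power order, again with no bound on the rank. We know of no earlier hardness or
undecidability result for \eqref{wick} with $n$ fixed.

\subsection{Sources of the Method}

We use the classical description of the computations of a Turing machine as an
intersection of two context-free languages, due to Hartmanis \cite{Ha} and, for
linear languages, to Baker and Book \cite{BB}. Garrabrant and Pak \cite{GP} and
Pak and Soukup \cite{PS} prove undecidability of congruences for counting
sequences, and the formulation of Theorem \ref{undecidable}(2) follows theirs.
The cancellation in a single $q$-commutator is familiar from the skew
derivations of quantum groups \cite{Lu}.

Deya, Noreddine and Nourdin \cite{DNN} obtain the $q^{m^2}$-Gaussian law as a
\emph{limit} of elements of the $m$th $q$-chaos. Proposition \ref{bundle} shows
that certain elements of even order $m$ in two variables, not required to be
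self-adjoint, satisfy the $q^{m^2}$-Wick formula \emph{exactly}. This identity
and Proposition \ref{zigzag} are the new ingredients of the proof.

\section{Preliminaries}\label{preliminaries}

\subsection{The $q$-Wick Formula}

We draw a word on a circle and a pairing as a system of chords. Crossings are
invariant under rotation and reflection, so $\tau_q$ is a trace and
$\tau_q(p^*)=\overline{\tau_q(p)}$.

\begin{defn}
Let $Y$ be a finite alphabet and $\beta:Y\times Y\to\C$ a symmetric function.
The \emph{weight} of a pairing $\pi$ of a word $y_1\cdots y_m$ is
$q^{\cro(\pi)}\prod_{\{a,b\}\in\pi}\beta(y_a,y_b)$. The pairing is
\emph{admissible} if the product of the values of $\beta$ is not zero.

For words $u_1,\dots,u_N$, called \emph{blocks}, let $\pol{u_1|\cdots|u_N}$ be
the total weight of the pairings of $u_1\cdots u_N$ with no chord inside a
block. We extend this bracket multilinearly.

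The \emph{standard alphabet} consists of the $X_a$, with
$\beta(X_a,X_b)=\delta_{a,b}$. The \emph{circular alphabet of rank $K$} consists
of $c_1,\bar c_1,\dots,c_K,\bar c_K$, with
$\beta(c_a,\bar c_a)=\beta(\bar c_a,c_a)=1$ and all other values zero. For a
circular alphabet, $\gamma_q$ is the linear functional which sends a word to
the total weight of all its pairings.
\end{defn}

Chords inside blocks are removed by Wick products.

\begin{thm}[{\cite[Theorems 3.1 and 3.2]{EP}}]\label{wickproduct}
Let $-1<q<1$. There is a linear map $W$ on $\C\pol{X_1,\dots,X_n}$ which sends
each word to a polynomial of the same degree with coefficients in $\Z[q]$, and
which satisfies
\[
 \tau_q\big(W(u_1)\cdots W(u_N)\big)=\pol{u_1|\cdots|u_N}
\]
for all nonempty words $u_1,\dots,u_N$.
\end{thm}

We also need a consequence of the Hasse--Minkowski theorem.

\begin{thm}[{\cite[Chapter VI, \S3]{La}}]\label{hasse}
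A nondegenerate symmetric bilinear form of dimension at least five over $\Q(i)$
is isotropic, and hence has a hyperbolic plane as an orthogonal summand.
\end{thm}

\subsection{Tableaux}

All automata in this paper are finite and deterministic.

\begin{defn}
A \emph{system} $S$ consists of an alphabet $\Gamma$ and automata for three
languages $I,F\subseteq\Gamma^*$ and $R\subseteq(\Gamma\times\Gamma)^*$. We
regard $R$ as a relation between words of equal length. A \emph{tableau of size
$k$} is a sequence of rows $C_1,\dots,C_k\in\Gamma^k$ with
\[
 C_1\in I,\qquad (C_j,C_{j+1})\in R\quad(1\le j<k),\qquad C_k\in F.
\]
The number of tableaux of size $k$ is denoted by $T_S(k)$.
\end{defn}

The next lemma is a form of the usual encoding of computations.

\begin{lem}\label{machines}\leavevmode
\begin{enumerate}
\item Let $f\in\sP$. From an input $x$ one can compute in polynomial time a
system $S$ and a unary integer $k\ge3$ with $T_S(k)=f(x)$.
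\item Let $f\in\sP_1$. There are a system $S$ and an integer $j\ge2$ with
$T_S(m^j)=f(m)$ for all $m\ge2$.
\item From a deterministic Turing machine one can compute a system $S$ such
that all $T_S(k)$ lie in $\{0,1\}$, and $T_S(k)=1$ for some $k\ge3$ if and only
if the machine halts on the empty tape.
\end{enumerate}
\end{lem}

\begin{proof}
We use machines with one tape, whose head starts on the leftmost cell and never
falls off. Passing to such machines preserves polynomial time and the number of
accepting runs. Write a configuration on $k$ cells as a word of length $k$, with
the state recorded in the scanned cell. Let $F$ be the set of accepting
configurations. Let $R$ be the next-move relation, where an accepting
configuration is followed only by itself. Both languages are regular. In $k-1$
moves the head stays within $k$ cells. Hence the tableaux whose first row is a
given initial configuration correspond bijectively to the accepting runs with
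at most $k-1$ moves.

For (1), take $k\ge3$ larger than $|x|$ and than the time bound, and let $I$
consist of the single initial configuration of length $k$. For (3), let all
halting states be accepting, and let $I$ consist of the blank initial
configurations of all lengths.

For (2), choose $j\ge2$ so that the machine makes fewer than $m^j$ moves on
$1^m$ for $m\ge2$. Let the first row be the initial configuration for any input
$1^m$ with $m\ge2$. Add a track which keeps a copy of the input, and $j$ tracks
which each carry one marker in the first $m$ cells. Read the markers as the
digits of a number in base $m$. We require this number to be $0$ in the first
row, to increase by one from row to row, and to be $m^j-1$ in the last row.
These conditions are regular. Indeed, they are Boolean combinations of the
statements that a marker is on the first cell, is on the last input cell, stays
in place, or moves one cell to the right. They determine the markers and force
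$k=m^j$.
\end{proof}

\begin{rmk}\label{universal}
The class $\sP_1$ has a complete function (compare \cite{V2}). Decode a unary
input as a triple $(e,m,s)$ by Cantor's pairing, and count the accepting runs of
the $e$th machine on $1^m$ with at most $s$ moves.
\end{rmk}

\section{Reduction}\label{reduction}

\noindent The main result of this section says that the numbers of tableaux of
any system occur as mixed moments in two variables.

\begin{thm}\label{main}
Fix a rational $q$ with $0<|q|<1$. From a system $S$ one can compute in
polynomial time $p,r\in\Q(i)\pol{X_1,X_2}$ such that $\tau_q(p^M)=0$ for all
$M\ge1$, and
\begin{equation}\label{mainidentity}
 \tau_q(rp^M)=
 \begin{cases}
  q^{e(k)}\,T_S(k)&\text{if }M=2k^2-2\text{ for an integer }k\ge3,\\
  0&\text{for all other }M\ge0.
 \end{cases}
\end{equation}
Here $e(k)$ is a nonnegative integer which can be computed, in unary, in time
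polynomial in $k$ and the size of $S$.
\end{thm}

Here is an outline. In Steps \ref{s1}--\ref{s3} we work with a large circular
alphabet and an arbitrary parameter $Q\notin\{-1,0,1\}$. Commutators cancel all
pairings except two zigzag paths, and along each path an automaton reads the
word. In Steps \ref{s4} and \ref{s5} we replace the circular letters by
polynomials in $X_1,X_2$, with $Q$ a power of $q$. This proves Theorem
\ref{main}. Step \ref{s6} passes to self-adjoint polynomials.

For distinct $u,v\in\Z/N\Z$, we write $D(u,v)\in\{1,\dots,N-1\}$ for the residue
of $v-u$. Thus $D(u,v)+D(v,u)=N$.

\begin{step}[Cancel crossings by commutators]\label{s1}
For letters $y,y'$ of a circular alphabet put
\[
 [y]=y,\qquad [yy']=\frac{yy'-Q\,y'y}{1-Q^2}.
\]

\begin{lem}\label{cancel}
Let $u_1,\dots,u_m$ be blocks of length one or two. Suppose that no admissible
pairing of $u_1\cdots u_m$ has a chord inside a block, or two chords between the
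same two blocks. Then
\[
 \gamma_Q([u_1]\cdots[u_m])=\sum_\pi Q^{\cro(\pi)},
\]
where $\pi$ runs over the admissible pairings of $u_1\cdots u_m$ in which the
two chords at each block of length two do not cross.
\end{lem}

\begin{proof}
Exchange the two letters of a block, carrying their chords along. This switches
those two chords between crossing and non-crossing, and affects no other pair of
chords. By hypothesis, different blocks concern different pairs of chords. So
the terms obtained from $\pi$ by all possible exchanges add up to
$Q^{\cro(\pi)}$ times one factor for each block of length two. The factor is
$(1-Q\cdot Q)/(1-Q^2)=1$ if the two chords do not cross in $\pi$. It is
$(1-Q\cdot Q^{-1})/(1-Q^2)=0$ if they do.
\end{proof}
\end{step}

\begin{step}[Run two automata along zigzags]\label{s2}
Let $\fold(a_1\cdots a_m)=a_1a_ma_2a_{m-1}\cdots$ be the rearrangement of a word
obtained by taking letters from its two ends in turn. Let
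$\Sigma_2\subseteq\Sigma_1$ be alphabets. For $\nu=1,2$ let $\A_\nu$ be an
automaton over $\Sigma_\nu$, with set of states $Z_\nu$, initial state $z_\nu$
and transitions $(z,a)\mapsto za$. We take $Z_1$ and $Z_2$ disjoint.

For $w\in\Sigma_1^*$ let $w^{(\nu)}$ be the subword formed by the letters in
$\Sigma_\nu$. We call $w$ \emph{valid} if, for both $\nu$, the word $w^{(\nu)}$
is nonempty and $\A_\nu$ accepts $\fold(w^{(\nu)})$.

Take the circular alphabet with letters $c_{z,j},\bar c_{z,j}$, where
$z\in Z_1\cup Z_2$ and $j\in\Z/4\Z$. For $a\in\Sigma_\nu$ define
\[
 g_\nu(a)=\sum_{z\in Z_\nu}\Big(
   \sum_{j\text{ even}}[\bar c_{z,j}\,c_{za,j+1}]
  +\sum_{j\text{ odd}}[c_{za,j+1}\,\bar c_{z,j}]
  +1_{\{za\text{ accepting}\}}\sum_j\bar c_{z,j}\Big),
\]
and put $g_2(a)=1$ for $a\notin\Sigma_2$. Finally let
\[
 p_0=\sum_{a\in\Sigma_1}g_1(a)g_2(a),\qquad r_0=c_{z_1,0}\,c_{z_2,0}.
\]
Note that $\deg p_0\le4$, and that the alphabet does not depend on $Q$.

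\begin{prop}\label{zigzag}
We have $\gamma_Q(p_0^M)=0$ for $M\ge1$, and
\[
 \gamma_Q(r_0p_0^M)=\sum_{w\text{ valid},\ |w|=M}Q^{\chi(w)}\qquad(M\ge0).
\]
The nonnegative integer $\chi(w)=O(M^2)$ depends only on $M$ and on the
positions in $w$ of the letters of $\Sigma_2$. It is computable from these in
polynomial time.
\end{prop}

\begin{proof}
Expand $r_0p_0^M$ by choosing a word $w=a_1\cdots a_M$ and one summand of each
factor $g_\nu(a_b)$. We regard the two letters of $r_0$ as separate blocks. In
an admissible pairing, each chord joins blocks of the same automaton. Fix $\nu$,
put $m=|w^{(\nu)}|$ and $N=m+1$, and number the blocks of $\A_\nu$ from left to
right by $0,1,\dots,m\in\Z/N\Z$. Block $0$ comes from $r_0$. If $m=0$ there is
no admissible pairing, so assume $m\ge1$.

Direct each chord from $c_{z,j}$ to $\bar c_{z,j}$, and call $j$ its index.
Block $0$ has one outgoing chord and no incoming chord. Every other block has
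one incoming chord and at most one outgoing chord. So the chords form one path
starting at $0$, together with some cycles. The index increases by one at each
block, so the length of a cycle is a multiple of four. In particular there are
no loops or double edges, and Lemma \ref{cancel} applies.

Define the \emph{span} of a chord $u\to v$ to be $D(u,v)$ if its index is even,
and $D(v,u)$ if its index is odd. We claim that consecutive chords $u\to v$ and
$v\to u'$ do not cross if and only if the second has the larger span.

The two chords at $v$ do not cross exactly when, going forward from $v$, we meet
the partner of the second letter of $v$ before the partner of the first. If the
incoming index is even, the second letter is the outgoing one. The condition is
then $D(v,u')<D(v,u)$, or equivalently $D(u,v)<D(u',v)$. If the incoming index
is odd, the second letter is the incoming one, and the condition is
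$D(v,u)<D(v,u')$. This proves the claim in both cases.

Hence spans increase strictly in every pairing which survives Lemma
\ref{cancel}. This excludes cycles, so the path visits all blocks and has $m$
chords. Their spans increase and lie in $\{1,\dots,m\}$, so they are
$1,2,\dots,m$. The first index is $0$, and the path is therefore the zigzag
\[
 0\to1\to m\to2\to m-1\to\cdots.
\]
Conversely, this path has increasing spans.

The states on its chords are those of $\A_\nu$ as it reads $\fold(w^{(\nu)})$.
This determines the summand chosen in every factor. The one-letter summand
needed at the end of the path exists if and only if $\A_\nu$ accepts. Thus a
valid word contributes exactly one pairing, and any other word contributes none.
Let $\chi(w)$ be the number of crossings of this pairing, which is the explicit
union of two zigzags.

If $r_0$ is omitted, every block has an incoming chord, so all blocks lie on
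cycles. The same argument with spans, now with $N=m$, shows that no pairing
survives.
\end{proof}
\end{step}

\begin{step}[Encode tableaux as valid words]\label{s3}
Let $S$ be a system. First add to each row a track with one marker. Require the
marker to be on the first cell in $I$, to move one cell to the right under $R$,
and to be on the last cell in $F$. This does not change $T_S(k)$. It ensures
that an $R$-chain of rows of length $k$ from $I$ to $F$ has exactly $k$ rows.

Let $\Sigma_1$ consist of four copies of $\Gamma\cup\{\#\}$, where $\#$ is a new
symbol. Each letter is either \emph{left} or \emph{right}, and either
\emph{plain} or \emph{underlined}. Let $\Sigma_2$ be the set of plain letters.

The automaton $\A_1$ accepts the letter-by-letter interleavings
$u_1v_1u_2v_2\cdots$ of a word $u$ in left letters and a word $v$ in right
letters of the form
\[
 u=\underline{U_1\#}\,U_2\#\cdots U_m\#,\qquad
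 v=V_1\#\cdots V_{m-1}\#\,\underline{V_m\#},
\]
where $m\ge2$, $U_1\in I$, $V_m\in F$ and $(U_j,V_j)\in R$ for all $j$. As
$|U_j|=|V_j|$, it can check these conditions by running the three automata of
$S$ in parallel and restarting them after each pair of symbols $\#$. So $\A_1$
can be built in polynomial time. It accepts $\fold(w)$ exactly when $w$ is such
a word $u$ followed by the reversal of $v$.

The automaton $\A_2$ accepts the concatenations of pairs
$a^{\rm left}a^{\rm right}$ of plain copies of a symbol $a$. For $w$ as above,
it accepts $\fold(w^{(2)})$ if and only if
\[
 U_2\#\cdots U_m\#=V_1\#\cdots V_{m-1}\#,
\]
that is, $U_{j+1}=V_j$ for $1\le j<m$. In that case $U_1,\dots,U_m,V_m$ is a
tableau of size $k=m+1$.

Hence valid words correspond bijectively to tableaux of size $k\ge3$. The word
of a tableau of size $k$ has length $2(k-1)(k+1)$, and the positions of its
plain letters depend only on $k$. We may therefore write $\chi(k)$ for
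$\chi(w)$. Proposition \ref{zigzag} gives
\begin{equation}\label{circularidentity}
 \gamma_Q\big(r_0p_0^{2k^2-2}\big)=Q^{\chi(k)}T_S(k)\qquad(k\ge3),
\end{equation}
and $\gamma_Q(r_0p_0^M)=0$ for all other $M$.
\end{step}

\begin{step}[Tie chords into bundles]\label{s4}
Let $(Y,\beta)$ be an alphabet with a sign $\varepsilon:Y\to\{1,-1\}$ such that
$\beta$ vanishes on pairs of letters of opposite signs. Fix $d\ge1$. A word of
length $2d$ is \emph{balanced} if its signs add up to zero. It is a
\emph{primitive Dyck word} if, in addition, the signs of each proper nonempty
prefix have a positive sum.

\begin{defn}
A linear combination $\xi$ of balanced words of length $2d$ is \emph{rigid} if
$\pol{\xi|w}=0$ for every word $w$ of length $2d$ which is not a primitive Dyck
word. (For unbalanced $w$ this is automatic.)
\end{defn}

\begin{prop}\label{bundle}
For every $q$ and all rigid $\xi_1,\dots,\xi_N$ of degree $2d$,
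\[
 \pol{\xi_1|\cdots|\xi_N}
 =\sum_{\rho}\big(q^{4d^2}\big)^{\cro(\rho)}
  \prod_{\{a,b\}\in\rho}\pol{\xi_a|\xi_b},
\]
where $\rho$ runs over the pairings of $\{1,\dots,N\}$.
\end{prop}

\begin{proof}
A term on the left consists of a monomial of each $\xi_v$ and an admissible
pairing. It defines a loopless multigraph $G$ on $\Z/N\Z$, whose edges carry the
signs of their letters. Each vertex meets $d$ edges of each sign. Put
\[
 E(v)=\sum_{\text{edges }e=\{v,u\}}\varepsilon(e)D(v,u).
\]
Since $D(u,v)+D(v,u)=N$, we have
\[
 \sum_vE(v)=N\sum_e\varepsilon(e)=0.
\]
A vertex with only one neighbor has $E(v)=0$. Suppose that some vertex of $G$
has at least two neighbors. Then there is such a vertex $v$ with $E(v)\ge0$. We
fix it and show that the terms with multigraph $G$ add up to zero.

Group these terms by fixing the monomials at all blocks other than $v$, and all
chords which do not meet $v$. There remain $2d$ positions to be joined to block
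$v$. Read forward around the circle from $v$, they spell a word
$w=w_1\cdots w_{2d}$. Every admissible way of joining them to a monomial of
$\xi_v$ gives the same signed multigraph $G$. Whether a chord from $v$ crosses a
fixed chord depends only on its endpoint outside $v$. So the sum of the group is
a multiple of $\pol{\xi_v|w}$.

Let $t_j=D(v,u_j)$, where $u_j$ is the block containing $w_j$. Then
$t_1\le\dots\le t_{2d}$, and these numbers are not all equal. Summation by parts
gives
\[
 E(v)=\sum_{j=1}^{2d}\varepsilon(w_j)t_j
 =-\sum_{j=1}^{2d-1}\big(\varepsilon(w_1)+\dots+\varepsilon(w_j)\big)
   (t_{j+1}-t_j).
\]
If $w$ were a primitive Dyck word, this would be negative. Therefore it is not,
and $\pol{\xi_v|w}=0$ by rigidity.

In the remaining multigraphs each block has one neighbor, so the blocks are
matched by a pairing $\rho$. Each crossing of $\rho$ produces $(2d)^2$ crossings
of chords, and the sum within a pair $\{a,b\}$ is $\pol{\xi_a|\xi_b}$.
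\end{proof}

\begin{rmk}
Give $X_1$ the sign $1$ and $X_2$ the sign $-1$. For $d=1$ the element
$X_2X_1-qX_1X_2$ is rigid, and no chord inside it is admissible. Hence the
$q$-commutator has, up to scaling, exactly the $q^4$-Gaussian moments:
\[
 \tau_q\big((X_2X_1-qX_1X_2)^{2m}\big)=(q^3-q)^m\,\tau_{q^4}(X_1^{2m}).
\]
The factor $q^3-q$ vanishes at the three exceptional values of Theorem
\ref{dichotomy}.
\end{rmk}
\end{step}

\begin{step}[Reduce to two variables]\label{s5}
We first show that there are many rigid elements. Let $\mathcal R_d(q)$ be the
$\Q$-space of rigid elements of degree $2d$ with rational coefficients, in the
standard alphabet $\{X_1,X_2\}$ with the above signs.

\begin{lem}\label{nondegenerate}
Let $q$ be rational with $0<|q|<1$. Then $\dim\mathcal R_d(q)$ is the Catalan
number $\frac1d\binom{2d-2}{d-1}\ge2^{d-2}$, and the symmetric bilinear form
$\pol{\,\cdot\,|\,\cdot\,}$ is nondegenerate on $\mathcal R_d(q)$.
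\end{lem}

\begin{proof}
Let $u,w$ be words of length $2d$. Among the pairings between $u$ and $w$, the
only one in which every two chords cross joins $u_j$ to $w_j$ for all $j$. Hence
\[
 \pol{u|w}=q^{\binom{2d}2}\,b_{u,w}(1/q),\qquad
 b_{u,w}\in\Z[t],\quad b_{u,w}(0)=\delta_{u,w}.
\]
Every principal minor of the matrix $(b_{u,w})$ is thus an integer polynomial
with constant term $1$. Its rational roots are reciprocals of integers, so it
does not vanish at $1/q$. Consequently the form is nondegenerate on the span of
any set of words of length $2d$.

Let $V$ be the span of the balanced words, and let $U\subseteq V$ be the span of
those which are not primitive Dyck words. By definition $\mathcal R_d(q)$ is the
orthogonal complement of $U$ in $V$. The form is nondegenerate on $U$ and on
$V$, so it is nondegenerate on $\mathcal R_d(q)$. The dimension of
$\mathcal R_d(q)$ is the number of primitive Dyck words, which is the stated
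Catalan number.
\end{proof}

\begin{prop}\label{embedding}
Fix a rational $q$ with $0<|q|<1$. Given $K\ge1$, put
$d=\lceil\log_2K\rceil+2$ and $Q=q^{400d^2}$. There is a unital homomorphism
\[
 \Psi:\Q(i)\pol{c_1,\bar c_1,\dots,c_K,\bar c_K}\to\Q(i)\pol{X_1,X_2}
 \quad\text{with}\quad\tau_q\circ\Psi=\gamma_Q.
\]
The images of the letters have degree at most $20d$ and can be computed in time
polynomial in $K$.
\end{prop}

\begin{proof}
We compose two substitutions. The first does not depend on $K$. The space
$\mathcal R_5(q)$ has dimension $14$. By Lemma \ref{nondegenerate} and two
applications of Theorem \ref{hasse}, its extension to $\Q(i)$ contains two
orthogonal hyperbolic planes. So there are four rigid elements whose brackets
are the values of $\beta$ on a circular alphabet $\{x,\bar x,y,\bar y\}$. Let
$\Psi_1$ send the four letters to the images of these elements under $W$. By
Theorem \ref{wickproduct} and Proposition \ref{bundle},
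\[
 \tau_q\circ\Psi_1=\gamma_{q_1},\qquad q_1=q^{100}.
\]

For the second substitution we work with the parameter $q_1$. By Lemma
\ref{nondegenerate}, $\mathcal R_d(q_1)$ has dimension at least $K$, and it
contains $\xi_1,\dots,\xi_K,\eta_1,\dots,\eta_K$ with
$\pol{\xi_a|\eta_b}=\delta_{a,b}$. Put
\[
 \Psi_2(c_a)=\xi_a(x,y),\qquad\Psi_2(\bar c_a)=\eta_a(\bar x,\bar y).
\]
Give $x,\bar x$ the sign $1$ and $y,\bar y$ the sign $-1$. The bracket of
$\xi_a(x,y)$ with a word vanishes unless the word has the form
$w(\bar x,\bar y)$, and then it equals $\pol{\xi_a|w}$. So $\xi_a(x,y)$ is
rigid, and likewise $\eta_a(\bar x,\bar y)$ is rigid. For the same reason, the
brackets of these $2K$ elements are those of the circular alphabet of rank $K$.
No chord inside one of them is admissible. Proposition \ref{bundle} therefore
gives $\gamma_{q_1}\circ\Psi_2=\gamma_Q$, and we take $\Psi=\Psi_1\circ\Psi_2$.

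It remains to bound the time. For words $u$ and $w$ with $|w|=|u|+1$,
\[
 \pol{uX_a|w}=\sum_{j:\,w_j=X_a}q_1^{\,j-1}
 \pol{u|w_1\cdots w_{j-1}w_{j+1}\cdots w_{|w|}}.
\]
There are $K^{O(1)}$ words of length at most $2d$, so this recursion computes
all brackets in polynomial time. The $\xi_a$ and $\eta_a$ are then found by
linear algebra over $\Q$. Finally, $\Psi_1$ is a fixed substitution of degree
$10$, and there are $K^{O(1)}$ monomials of degree at most $20d$ in two
variables.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Build the automata of Step \ref{s3}, and apply Proposition \ref{embedding} with
$K=4(|Z_1|+|Z_2|)$. Form $p_0$ and $r_0$ with the resulting $Q$, and put
$p=\Psi(p_0)$ and $r=\Psi(r_0)$. The number $Q$ has $O(d^2)$ digits and
$\deg p\le80d$, so all of this takes polynomial time. The assertions follow from
Proposition \ref{zigzag} and \eqref{circularidentity}, with
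$e(k)=400d^2\chi(k)$.
\end{proof}
\end{step}

\begin{step}[Pass to self-adjoint polynomials]\label{s6}
Let $p,r$ be given by Theorem \ref{main}. By the Chinese remainder theorem there
are $a,b\in\Q(i)[t]$ of degree at most three, both divisible by $(t+i)^2$, with
$a\equiv1$ and $b\equiv t-i$ modulo $(t-i)^2$. Let $\bar a,\bar b$ be obtained
by conjugating the coefficients, and put
\[
 h_t=a(t)\,p+b(t)\,r+\bar a(t)\,p^*+\bar b(t)\,r^*.
\]
Then $h_t$ is self-adjoint for real $t$. Hence $P_M(t)=\tau_q(h_t^M)$ is a
polynomial with rational coefficients, of degree at most $3M$. Both $\bar a$ and
$\bar b$ are divisible by $(t-i)^2$, so $h_t\equiv p+(t-i)r$ modulo $(t-i)^2$.
As $\tau_q$ is a trace, we obtain for $M\ge1$
\begin{equation}\label{derivative}
 P_M(i)=0,\qquad P_M'(i)=M\,\tau_q(rp^{M-1}).
\end{equation}

\begin{lem}\label{extract}
Let $k\ge3$ and $M=2k^2-1$.
\begin{enumerate}
\item The number $T_S(k)$ can be computed in polynomial time from $S$, $k$ and
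the moments $\tau_q(h_t^M)$ for $t=0,1,\dots,3M$.
\item Let $\ell\equiv5\pmod8$ be a prime which divides neither the numerator nor
the denominator of $q$, nor any denominator of a coefficient of
$h_t\in\Q(i)[t]\pol{X_1,X_2}$. One can compute an integer $t_0$, depending only
on $\ell$, such that
\[
 \tau_q(h_{t_0}^M)\equiv\ell\,Mq^{e(k)}\,T_S(k)\pmod{\ell^2}
\]
in the ring $\Z_\ell$ of $\ell$-adic integers. The factor $Mq^{e(k)}$ is a unit
of this ring. The moments of $h_{t_0}$ of all positive orders not of the form
$2k^2-1$ with $k\ge3$ are divisible by $\ell^2$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), recover $P_M$ by interpolation and use \eqref{derivative} and
\eqref{mainidentity}.

For (2), embed $\Q(i)$ in $\Q_\ell$, which is possible since
$\ell\equiv1\pmod4$. Choose an integer $t_0\equiv i+\ell\pmod{\ell^2}$. For every
$m\ge1$ the coefficients of $P_m$ lie in $\Z_\ell$. Taylor's formula and
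\eqref{derivative} give
\[
 P_m(t_0)\equiv\ell\,m\,\tau_q(rp^{m-1})\pmod{\ell^2}.
\]
Now apply \eqref{mainidentity}. Finally, $2$ is not a square modulo $\ell$, so
$\ell$ does not divide $2k^2-1$.
\end{proof}
\end{step}

We can now prove the theorems of Section \ref{introduction}.

\begin{proof}[Proof of Theorem \ref{dichotomy}]
For $n\ge2$ and $0<|q|<1$, hardness follows from Lemma \ref{machines}(1),
Theorem \ref{main} and Lemma \ref{extract}(1).

The case $q=0$ is the result of \cite{Mi}. After denominators are cleared, that
algorithm uses only ring operations in $\Z[i]$. The answer has polynomially many
digits, so we may work modulo a power of two with polynomially many digits.
Thus the bit complexity is also polynomial.

If $q=\pm1$, exchanging two adjacent distinct letters multiplies \eqref{wick} by
$q$. So we may compute $p^M$ modulo the relations $X_aX_b=qX_bX_a$ for $a\ne b$.
In this case, and trivially for $n=1$, successive multiplication yields a
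combination of at most $(M\deg p+1)^n$ ordered monomials. For these,
\[
 \tau_q(X_1^{m_1}\cdots X_n^{m_n})=\prod_a\tau_q(X_1^{m_a}).
\]
Scanning a pairing from left to right shows that $\tau_q(X_1^m)$ is the weighted
number of Dyck paths of length $m$, where a step down from height $j$ has weight
$1+q+\dots+q^{j-1}$. This is computed in polynomial time by recursion on length
and height.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounded}]
Apply Lemma \ref{machines}(2) to the complete function of Remark
\ref{universal}. This gives one system $S$, and hence one family $h_t$. The two
assertions follow from the two parts of Lemma \ref{extract}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{undecidable}]
Given a Turing machine, form the system of Lemma \ref{machines}(3) and the
polynomials of Theorem \ref{main}. By \eqref{mainidentity}, all $\tau_q(rp^M)$
vanish if and only if the machine does not halt on the empty tape. This proves
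(1). By Dirichlet's theorem we can find a prime $\ell$ as in Lemma
\ref{extract}(2). Since $T_S(k)\in\{0,1\}$, all moments of $h_{t_0}$ of positive
order are divisible by $\ell^2$ if and only if the machine does not halt. This
proves (2).
\end{proof}

\begin{rmk}
The classes in Theorems \ref{dichotomy} and \ref{bounded}(1) are the natural
ones. After denominators are cleared, \eqref{wick} expresses the real and
imaginary parts of $\tau_q(p^M)$ as differences of $\sP$ functions. So in the
hard cases of Theorem \ref{dichotomy}, a polynomial-time algorithm exists if and
only if every $\sP$ function has one. For a fixed family $h_t$, the polynomials
$P_1,\dots,P_M$ can be stored in $M^{O(1)}$ bits. Such a family can therefore be
$\sP$-hard only if $\sP$ has circuits of polynomial size.
\end{rmk}

\end{document}
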